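\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{bm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\orth}{orth}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\fl}{f{}l}

\newcommand*{\F}{\mathbb F}
\newcommand*{\cS}{\mathcal S}
\newcommand*{\cT}{\mathcal T}
\newcommand*{\cV}{\mathcal V}
\newcommand*{\cZ}{\mathcal Z}
\newcommand*{\herm}{^{\mathsf H}}
\newcommand*{\iherm}{^{-\mathsf H}}
\newcommand*{\norm}[1]{\lVert#1\rVert_2}
\newcommand*{\bnorm}[1]{\lVert#1\rVert_B}
\newcommand*{\macheps}{\bm u}
\newcommand*{\tol}{\varepsilon}
\newcommand*{\epsB}{\epsilon_{\textup{B}}}
\newcommand*{\epsd}{\epsilon_{\textup{d}}}

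\begin{document}

\title{Instance-optimal orthogonalization\\ with a non-standard inner product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a given \(n\times k\) matrix \(X\), of any rank,
can be orthogonalized with respect to a positive semidefinite matrix \(B\)
that is accessed through products with relative error \(\epsB\).
The answer is governed by a condition number \(\chi_\tol(X,B)\), for which we
derive an explicit formula.
No algorithm with residual at most \(\tol\) can guarantee a loss of
orthogonality below \(\min\{1,\epsB\chi_\tol\}/3\).
Whenever this bound is small, a randomized algorithm attains it up to an
absolute constant from \(O(k\log n)\) products, with residual \(3\tol\) and a
coefficient matrix that need not be triangular.
The algorithm uses extended precision only on matrices of order \(2k\).
We assume that \(\tol\) and \(\epsB\) are above the rounding level, and that the
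\(k\)th largest eigenvalue of \(B\) exceeds the error in the products by a
factor of order \(nk\log n\).
Nothing is assumed about \(\kappa_2(B)\) or \(\kappa_2(X)\).
We also prove that no column-by-column algorithm, such as unpivoted
Householder or Gram--Schmidt orthogonalization, is optimal in this sense.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let \(\F\in\{\mathbb R,\mathbb C\}\), let \(B\in\F^{n\times n}\) be a nonzero
positive semidefinite matrix with eigenvalues
\(\lambda_1\geq\dotsb\geq\lambda_n\), and let \(X\in\F^{n\times k}\), where
\(n\geq2k\) and \(\norm X\leq1\).
To orthogonalize \(X\) in the \emph{\(B\)-inner product} is to find
\(Q\in\F^{n\times k}\) and \(R\in\F^{k\times k}\) for which the
\emph{residual} and the \emph{loss of orthogonality},
\[
\norm{X-QR}\qquad\text{and}\qquad\norm{Q\herm BQ-I_k},
\]
are both small.
As in~\cite{Shao2023}, we ask for \(k\) basis vectors even if \(X\) is rank
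deficient.
As in the SVQB algorithm~\cite{SW2002}, we do not insist on a triangular
\(R\) unless we say so.

This task is a kernel of iterative solvers for generalized eigenvalue
problems, where neither matrix can be expected to be well-conditioned.
Search directions become almost dependent as the iteration
converges~\cite{DSYG2018}, and mass matrices may be singular, in which case
the basis vectors can grow along the null space of
\(B\)~\cite{Meerbergen2001,NPEJ1987}.

Two kinds of guarantees are known.
Those of the first kind are stated in terms of the condition number
\(\kappa_2(B)\).
Building on Trefethen's method~\cite{Trefethen2010}, Shao~\cite{Shao2023}
showed that Householder orthogonalization adds
\(O\bigl(k^2\kappa_2(B)\epsB\bigr)\) to the loss of orthogonality of an
initial basis, whatever the rank of \(X\), provided that
\(18k\kappa_2(B)\epsB<1\).
Here \(\epsB\) is the backward error of the inner product.
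A two-stage version was recently given by He and Shao~\cite{HS2026}; see
also~\cite{FKNYY2020} for shifted Cholesky-QR.

Guarantees of the second kind have the form
\(O(\macheps)\norm B\norm Q^2\), where \(\macheps\) is the unit roundoff and
dimensional factors are suppressed.
They were obtained by Rozlo\v zn\'\i k et al.~\cite{RTSK2012} and by Lowery
and Langou~\cite{LL2014} for reorthogonalized Gram--Schmidt, for PRE-CHOLQR,
and for methods that factorize \(B\).
These are the sharpest bounds we know of, but they refer to the output.
If \(X\) is ill-conditioned, very different matrices \(Q\) give a small
residual, and the bounds do not say whether the algorithm finds a good one.

The experiments in~\cite[Section~6]{Shao2023} show what is missing.
For one and the same \(B\) with \(\kappa_2(B)\approx10^{20}\), Householder
orthogonalization reaches full accuracy on a rank deficient \(X\), and every
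tested method fails on a perfectly conditioned \(X\).
Which failures are due to the problem, and which to the algorithm?
Is there an inexpensive algorithm that is accurate whenever any algorithm can
be?

We answer these questions for algorithms that access \(B\) through inexact
products.
Let \(\chi_\tol(X,B)\) be the smallest value of \(\norm B\norm Q^2\) over all
\(Q\) and \(R\) with \(Q\herm BQ=I_k\) and \(\norm{X-QR}\leq\tol\).
For every pair \((X,B)\), the quantity \(\min\{1,\epsB\chi_\tol\}/3\) is a
lower bound on the loss of orthogonality that can be guaranteed with residual
\(\tol\).
Our main result, Theorem~\ref{thm:main}, is that a randomized algorithm
matches this bound with residual \(3\tol\).
It loses an absolute constant when it uses \(O(k\log n)\) products, and a
factor \(O(nk)\) when it uses \(3k\) products.
This holds for a fixed failure probability, provided that the resulting bound
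is small, \(\tol\) and \(\epsB\) are above the rounding level, and
\(\lambda_k/\lambda_1\gtrsim\epsB nk\log n\).
A subproblem of order \(2k\) is solved in extended precision, in polynomial
time.

The difficulty is that \(\chi_\tol\) is defined by a nonconvex problem in
\(\F^n\).
We show that it can be compressed to dimension \(2k\) and then solved
globally through an indefinite eigenvalue problem.
The simpler remedy of adding random noise to \(X\) does not suffice.
In fact, every algorithm that works column by column can be forced to
\emph{square} the condition number, and every deterministic one can be forced
to a condition number of order \(\kappa_2(B)\) on an input with
\(\chi_\tol\leq2\).

Section~\ref{sec:conditioning} contains the lower bound and a formula for
\(\chi_\tol\).
Section~\ref{sec:reduction} develops the compression, and
Section~\ref{sec:algorithm} assembles the algorithm.
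Its rounding errors are analyzed in Section~\ref{sec:rounding}.
Section~\ref{sec:examples} proves the limitations of other classes of
algorithms, and Section~\ref{sec:conclusions} lists what remains open.

\section{Conditioning of orthogonalization}
\label{sec:conditioning}

We write \(\lambda_j(G)\) for the \(j\)th largest eigenvalue of a Hermitian
matrix \(G\), and \(\bnorm v=(v\herm Bv)^{1/2}\).
Unless \(B\) is mentioned, orthogonality refers to the standard inner product,
and \(P_{\cS}\) is the orthogonal projector onto \(\cS\).
Define
\begin{gather*}
\mu_G(\cS)=\min_{0\neq v\in\cS}\frac{v\herm Gv}{v\herm v},
\qquad d(X,\cS)=\norm{(I-P_{\cS})X},\\
\mu_\tol(X,G)=\max\{\mu_G(\cS)\colon\dim\cS=k,\ d(X,\cS)\leq\tol\}.
\end{gather*}
The maximum is attained by compactness.
The condition numbers of a \(k\)-dimensional subspace and of the problem are
\[
\chi(\cS)=\frac{\lambda_1}{\mu_B(\cS)},
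\qquad
\chi_\tol=\chi_\tol(X,B)=\frac{\lambda_1}{\mu_\tol(X,B)}.
\]
Both may be infinite, and we set \(\chi(\cS)=\infty\) if \(\dim\cS<k\).
When \(Q\herm BQ=I_k\) we have \(\chi(\Span(Q))=\norm B\norm Q^2\), so this
definition agrees with the one in the introduction.
Clearly \(\lambda_1/\lambda_k\leq\chi_\tol\leq\lambda_1/\lambda_n\).

Suppose that \(\mu=\mu_\tol(X,B)>0\) is attained at \(\cS_*\), and let
\(Y_*=P_{\cS_*}X\).
Then
\begin{equation}
\label{eq:optimal}
\norm{Y_*-X}\leq\tol,\qquad
\norm{Y_*c}\leq\mu^{-1/2}\bnorm{Y_*c}\qquad(\forall c\in\F^k).
\end{equation}
Two uses of the triangle inequality, together with \(\chi_\tol\geq1\), give
for every \(Y\in\F^{n\times k}\)
\begin{equation}
\label{eq:basic}
\norm{Yc}\leq\mu^{-1/2}\bnorm{Yc}+2\chi_\tol^{1/2}\norm{Y-Y_*}\norm c.
\end{equation}

\subsection{A lower bound}
\label{subsec:lower}
We assume that \(B\) is available only through a black box which, given a
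block of vectors \(Z\), returns
\begin{equation}
\label{eq:blackbox}
\fl(BZ)=BZ+E,\qquad\norm E\leq\epsB\norm B\norm Z.
\end{equation}
The error \(E\) is otherwise arbitrary.
If~\eqref{eq:blackbox} is only known for single vectors, then it holds for
blocks of \(m\) vectors with \(m^{1/2}\epsB\) in place of \(\epsB\).

\begin{lemma}
\label{lem:two-point}
Let \(B'=B+\epsB\lambda_1I_n\).
Every \(Q\in\F^{n\times k}\) satisfies
\[
\max_{C\in\{B,B'\}}\norm{Q\herm CQ-I_k}
\geq\tfrac13\min\{1,\epsB\chi(\Span(Q))\}.
\]
\end{lemma}
\begin{proof}
Call the left-hand side \(\eta\), and suppose that \(\eta<1/3\).
Then \(Q\) has full rank and \(\mu_B(\Span(Q))\geq\frac23\norm Q^{-2}\).
Moreover, \(\epsB\lambda_1\norm Q^2=\norm{Q\herm(B'-B)Q}\leq2\eta\).
Hence \(\epsB\chi(\Span(Q))\leq3\eta\).
\end{proof}

Exact products with \(B\) are admissible answers in~\eqref{eq:blackbox} for
both \(B\) and \(B'\).
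An algorithm receiving them has the same output distribution in the two cases.
Since \(\norm{X-QR}\leq\tol\) implies \(\chi(\Span(Q))\geq\chi_\tol\), we
obtain the following theorem.

\begin{theorem}
\label{thm:lower}
Fix \(X\), \(B\), and \(\tol\), and consider any algorithm in the
model~\eqref{eq:blackbox}, with no limit on its cost, precision, or use of
randomness.
There are \(C\in\{B,B'\}\) and admissible answers for \(C\) such that, with
probability at least \(1/2\),
\[
\norm{X-QR}>\tol\qquad\text{or}\qquad
\norm{Q\herm CQ-I_k}\geq\tfrac13\min\{1,\epsB\chi_\tol(X,B)\}.
\]
\end{theorem}

The second instance is no worse conditioned than the first, since
\(\chi_\tol(X,B')\leq\chi_\tol(X,B)\).
The argument also applies to the inner product model of~\cite{Shao2023}.

Taking \(Y=X\) in~\eqref{eq:basic} shows that
\(\chi(\Span(X))\leq4\chi_\tol\) whenever
\(\sigma_{\min}(X)\geq4\tol\chi_\tol^{1/2}>0\).
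For such well-conditioned \(X\) there is nothing to be gained by leaving
\(\Span(X)\), and the factor \(\norm B\norm Q^2\) in~\cite{LL2014,RTSK2012} is
optimal.
In particular, the failure on a perfectly conditioned \(X\) reported
in~\cite{Shao2023} is unavoidable in the model~\eqref{eq:blackbox}.
For ill-conditioned \(X\), the subspace has to be chosen.

\subsection{The optimal subspace}
\label{subsec:formula}
In this subsection \(G\in\F^{m\times m}\) is any Hermitian matrix and
\(T\in\F^{m\times k}\) with \(m\geq k\).
Suppose that \(\tol>0\) is not a singular value of \(T\), and let \(r\) be the
number of singular values greater than \(\tol\).
Then
\[
N=TT\herm-\tol^2I_m
\]
is nonsingular and has exactly \(r\) positive eigenvalues.

We call a subspace \emph{\(H\)-positive} (\emph{\(H\)-negative}) if the form
\(v\herm Hv\) is positive (negative) definite on it.
By the law of inertia, an \(H\)-positive subspace extends to one whose
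dimension is the number of positive eigenvalues of \(H\).
If \(H\) is nonsingular, the \(H\)-orthogonal complement of such a maximal
subspace is \(H\)-negative.
The same holds with the signs exchanged.

\begin{lemma}
\label{lem:duality}
A subspace \(\cS\) satisfies \(d(T,\cS)<\tol\) if and only if it contains an
\(N^{-1}\)-positive subspace of dimension \(r\).
\end{lemma}
\begin{proof}
The inequality \(d(T,\cS)<\tol\) says that \(\cS^\perp\) is \(N\)-negative.
This holds if and only if \(\cS^\perp\) lies in an \(N\)-negative subspace of
dimension \(m-r\), that is, if and only if \(\cT^\perp\) is \(N\)-negative for
some \(r\)-dimensional \(\cT\subseteq\cS\).
The subspaces \(\cT^\perp\) and \(N^{-1}\cT\) are \(N\)-orthogonal complements
of each other.
Thus the former is \(N\)-negative exactly when the latter is \(N\)-positive,
which means that \(\cT\) is \(N^{-1}\)-positive.
\end{proof}

We therefore need a subspace on which two indefinite forms are both positive.
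The existence statement in the next lemma is a special case of a max--min
principle announced by Karow~\cite{Karow}.
It is closely related to the convexity of higher rank numerical
ranges~\cite{LS2008,Woerdeman2008}, and a similar pairing argument appears
in~\cite{LS2008}.
We give a proof because the construction is part of our algorithm.

\begin{lemma}
\label{lem:pairing}
Let \(A\), \(J\in\F^{m\times m}\) be Hermitian, where \(J\) is nonsingular with
exactly \(r\) positive eigenvalues and \(J^{-1}A\) has simple nonzero
eigenvalues.
If \(A+tJ\) has at least \(r\) positive eigenvalues for every \(t\geq0\), then
some \(r\)-dimensional subspace of \(\F^m\) is both \(A\)-positive and
\(J\)-positive.
\end{lemma}
\begin{proof}
If \(Av=zJv\) and \(Aw=z'Jw\) with \(z'\neq\bar z\), then
\(w\herm Jv=w\herm Av=0\).
So \(\F^m\) is a direct sum, orthogonal in both forms, of one line for each
real eigenvalue and one plane for each pair of non-real conjugate eigenvalues.

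Consider a pair \(z\), \(\bar z\) with eigenvectors \(v\), \(w\), taking
\(w=\bar v\) if \(\F=\mathbb R\).
Both forms vanish at \(v\) and at \(w\), and \(w\herm Jv\neq0\).
Hence \(J\) and all \(A+tJ\) have exactly one positive eigenvalue on the plane.
Scale the eigenvectors so that \(w\herm Jv=z^{-1/2}\), using the principal
root.
Then \(x=v+w\) lies in \(\F^m\), and
\[
x\herm Jx=2\re z^{-1/2}>0,\qquad x\herm Ax=2\re z^{1/2}>0.
\]
We select this vector from each plane, and also each eigenvector of a real
eigenvalue at which both forms are positive.
Suppose that \(r-s\) vectors have been selected.

Apart from lines on which both forms are negative, there remain eigenvectors
\(g_i\) and \(h_j\) that can be normalized and ordered so that
\begin{align*}
g_i\herm Jg_i&=-1,&g_i\herm Ag_i&=a_i,&a_1&>a_2>\dotsb>0,\\
h_j\herm Jh_j&=1,&h_j\herm Ah_j&=-b_j,&0&<b_1<\dotsb<b_s.
\end{align*}
There are exactly \(s\) vectors \(h_j\) by the inertia of \(J\).
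The number of positive eigenvalues of \(A+tJ\) is
\[
r-s+\#\{i\colon a_i>t\}+\#\{j\colon b_j<t\}.
\]
Setting \(t=b_j\) shows that \(a_{s+1-j}\) exists and
\begin{equation}
\label{eq:interlace}
a_{s+1-j}>b_j\qquad(1\leq j\leq s).
\end{equation}
Consequently both forms are positive at
\(g_{s+1-j}+(a_{s+1-j}/b_j)^{1/4}h_j\).
Adding these \(s\) vectors to the selection gives \(r\) vectors that are
positive and mutually orthogonal in both forms.
\end{proof}

\begin{theorem}
\label{thm:formula}
If \(\tol>0\) is not a singular value of \(T\), and \(r\) singular values
exceed \(\tol\), then
\begin{equation}
\label{eq:formula}
\mu_\tol(T,G)=\min\Bigl\{\lambda_k(G),\
\inf_{t\geq0}\lambda_r\bigl(G+t(TT\herm-\tol^2I_m)^{-1}\bigr)\Bigr\},
\end{equation}
where the second term is omitted if \(r=0\).
\end{theorem}
\begin{proof}
Denote the right-hand side by \(\mu_*\).
Let \(\dim\cS=k\) and \(d(T,\cS)\leq\tol\).
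The Courant--Fischer theorem gives \(\mu_G(\cS)\leq\lambda_k(G)\).
For \(\tol'\) slightly greater than \(\tol\), it also gives, in combination
with Lemma~\ref{lem:duality},
\[
\mu_G(\cS)\leq\lambda_r\bigl(G+t(TT\herm-{\tol'}^2I_m)^{-1}\bigr)
\qquad(t\geq0).
\]
Letting \(\tol'\to\tol\) proves \(\mu_\tol(T,G)\leq\mu_*\).

For the converse, write \(N=L\Sigma L\herm\) with \(\Sigma\) real and diagonal,
and put
\[
H=L\iherm\Sigma^{-1}\diag(1,2,\dotsc,m)L^{-1},\qquad A=G-\mu I_m+\xi H,
\]
where \(\mu\) and \(\xi\) are real.
The eigenvalues of \(NH\) are \(1,\dotsc,m\).
For fixed \(\mu\), the product of \(\det(NA)\) and the discriminant of the
characteristic polynomial of \(NA\) is therefore a polynomial in \(\xi\) of
degree exactly \(m^2\).
So \(NA\) has simple nonzero eigenvalues for all but at most \(m^2\) values of
\(\xi\).

Let \(\omega>0\) and \(\mu<\mu_*-\omega\), and choose a non-exceptional \(\xi\)
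with \(\norm{\xi H}\leq\omega\).
Then Lemma~\ref{lem:pairing} applies with \(J=N^{-1}\).
As \(\lambda_k(A)>0\), the subspace it provides extends to an \(A\)-positive
subspace \(\cS\) of dimension \(k\).
We have \(\mu_G(\cS)\geq\mu-\omega\), and \(d(T,\cS)<\tol\) by
Lemma~\ref{lem:duality}.
Since \(\mu-\omega\) can be arbitrarily close to \(\mu_*\), the proof is
complete.
\end{proof}

The proof is constructive, and requires one eigenvalue problem of order \(m\)
for each trial value \(\mu\).
Bisection on \(\mu\) leads to the next lemma, whose details are given in the
Appendix.

\begin{lemma}
\label{lem:small}
Suppose that the entries of \(G\) and \(T\) have rational real and imaginary
parts, \(\norm G\leq1\), and \(\tol>0\) and \(\omega\in(0,1)\) are rational.
In time polynomial in the length of this input, one can compute a basis of a
\(k\)-dimensional subspace \(\cS\) with
\[
d(T,\cS)\leq\tol+\omega,\qquad\mu_G(\cS)\geq\mu_\tol(T,G)-\omega.
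\]
\end{lemma}

\section{Construction of a small search space}
\label{sec:reduction}
Applying Lemma~\ref{lem:small} to \((X,B)\) would require all of \(B\).
We now show that a nearly optimal subspace can be found inside a space of
dimension \(2k\).

\subsection{Compression}
In Householder orthogonalization, an initial \(B\)-orthonormal basis \(U\)
supplies the targets of the reflections.
We use such a basis for a different purpose, namely to push a matrix away from
the directions that \(B\) almost annihilates.
The polar factor below prevents cancellation, as it does in the construction of
block reflectors~\cite{HS2026,SP1988}.

\begin{lemma}
\label{lem:shift}
Let \(U\), \(Y\in\F^{n\times k}\) with \(U\herm BU=I_k\), and let
\(\nu=\norm U^{-2}\) and \(\tol>0\).
Suppose that \(\alpha\), \(\beta\geq0\) satisfy
\[
\norm{Yc}\leq\alpha\bnorm{Yc}+\beta\tol\norm c\qquad(\forall c\in\F^k).
\]
Let \(U\herm BY=WM\) with \(W\) unitary and \(M\) positive semidefinite, and set
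\(Y_+=Y+\tol\nu^{1/2}UW\).
Then \(\norm{Y_+-Y}=\tol\), \(\rank(Y_+)=k\), and
\[
\frac1{\mu_B(\Span(Y_+))}\leq\alpha^2+\frac{(\beta+1)^2}\nu.
\]
\end{lemma}
\begin{proof}
From \(Y_+\herm BY_+=Y\herm BY+2\tol\nu^{1/2}M+\tol^2\nu I_k\) we get
\[
\bnorm{Y_+c}^2\geq\bnorm{Yc}^2+\tol^2\nu\norm c^2.
\]
In particular \(Y_+\) has full rank.
By the Cauchy--Schwarz inequality,
\[
\norm{Y_+c}\leq\alpha\bnorm{Yc}+(\beta+1)\tol\norm c
\leq\bigl(\alpha^2+(\beta+1)^2/\nu\bigr)^{1/2}\bnorm{Y_+c}.
\qedhere
\]
\end{proof}

Applying the lemma to \(Y=X\), with the constants from~\eqref{eq:basic},
already yields
\begin{equation}
\label{eq:cheap}
\chi(\Span(Y_+))\leq10\norm B\norm U^2\cdot\chi_\tol.
\end{equation}
Thus one \(k\times k\) polar decomposition selects a nearly optimal subspace if
the initial basis is well-conditioned.
However, \(\norm B\norm U^2\) is never smaller than \(\lambda_1/\lambda_k\).
To remove this factor we apply the lemma to a projection of the unknown optimal
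solution.

For a subspace \(\cV\) of dimension at least \(k\), with orthonormal basis
\(V\), define
\[
\nu(\cV)=\lambda_k(V\herm BV),\qquad
\tau(\cV)=\norm{(I_n-P_{\cV})B^{1/2}}^2.
\]

\begin{theorem}
\label{thm:compression}
Let \(\Span(X)\subseteq\cV\), \(\nu(\cV)>0\), and \(\tol>0\).
There is a \(k\)-dimensional subspace \(\cS\subseteq\cV\) such that
\[
d(X,\cS)\leq2\tol,\qquad
\chi(\cS)\leq\Bigl(3+4\,\frac{\tau(\cV)}{\nu(\cV)}\Bigr)\chi_\tol(X,B).
\]
\end{theorem}
\begin{proof}
Abbreviate \(P=P_{\cV}\), \(\nu=\nu(\cV)\), \(\tau=\tau(\cV)\), and
\(\mu=\mu_\tol(X,B)\).
We may assume that \(\mu>0\).
Take \(Y_*\) from~\eqref{eq:optimal}, and let \(Y=PY_*\).
Because \(PX=X\),
\[
Y-X=P(Y_*-X),\qquad Y_*-Y=(I_n-P)(Y_*-X).
\]
It follows that \(\norm{Y-X}\leq\tol\) and
\(\bnorm{(Y_*-Y)c}\leq\tau^{1/2}\tol\norm c\).
Therefore
\[
\norm{Yc}\leq\norm{Y_*c}\leq\mu^{-1/2}\bnorm{Y_*c}
\leq\mu^{-1/2}\bnorm{Yc}+(\tau/\mu)^{1/2}\tol\norm c.
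\]
The \(k\) leading Ritz vectors of \(B\) in \(\cV\), normalized in the
\(B\)-norm, form a matrix \(U\) with \(U\herm BU=I_k\) and
\(\norm U^{-2}=\nu\).
Lemma~\ref{lem:shift} now gives \(\cS=\Span(Y_+)\subseteq\cV\) with
\(d(X,\cS)\leq2\tol\) and
\[
\frac\mu{\mu_B(\cS)}\leq1+\frac{(\tau^{1/2}+\mu^{1/2})^2}\nu
\leq1+\frac{2(\tau+\mu)}\nu.
\]
Finally, Weyl's inequality for \(B=B^{1/2}PB^{1/2}+B^{1/2}(I_n-P)B^{1/2}\) gives
\(\mu\leq\lambda_k\leq\nu+\tau\).
\end{proof}

\subsection{Inexact subspace iteration}
Enlarging \(\cV\) cannot increase \(\tau/\nu\).
It is thus enough to append to \(X\) a basis of a \(k\)-dimensional space with a
moderate ratio \(\tau/\nu\).
Randomized subspace iteration~\cite{HMT2011} provides one.
The next lemma is in the spirit of the analysis of the noisy power
method~\cite{HP2014}.
It needs no spectral gap, and we defer its proof to the Appendix.

\begin{lemma}
\label{lem:power}
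Let \(U_1\in\F^{n\times k}\) consist of orthonormal eigenvectors of \(B\) for
\(\lambda_1,\dotsc,\lambda_k\), where \(\lambda_k>0\).
Let \(\cZ_0,\dotsc,\cZ_q\), \(q\geq1\), be \(k\)-dimensional subspaces with
\[
(B+\Delta_j)\cZ_j\subseteq\cZ_{j+1},\qquad\norm{\Delta_j}\leq\delta
\qquad(0\leq j<q).
\]
Suppose that a basis \(Z\) of \(\cZ_0\) satisfies
\(\norm{Z(U_1\herm Z)^{-1}}\leq f\), where \(f\geq2\) and
\(4qf^2\delta\leq\lambda_k\).
Then, with \(\theta=f^{1/q}\),
\[
\nu(\cZ_q)\geq\frac{\lambda_k}{5\theta},\qquad\tau(\cZ_q)\leq5\theta\lambda_k.
\]
\end{lemma}

We start from a matrix \(\Omega\in\F^{n\times k}\) with independent standard
Gaussian entries over \(\F\).
It satisfies \(\mathbb E\norm\Omega\leq3n^{1/2}\), by the bound
\(n^{1/2}+k^{1/2}\) for real Gaussian matrices~\cite{HMT2011}.
For any fixed \(M\in\F^{k\times k}\) and \(t>0\), the probability that
\(\sigma_{\min}(M+U_1\herm\Omega)\leq t\) is at most \(2.35k^{1/2}t\); see
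\cite{SST2006} for the real case and~\cite{BKMS2021} for the stronger bound
\(kt^2\) in the complex case.
Together with Markov's inequality, this shows that for \(0<p<1\) the event
\begin{equation}
\label{eq:event}
\norm\Omega\leq\frac{6n^{1/2}}p,\qquad
\sigma_{\min}(M+U_1\herm\Omega)\geq\frac p{5k^{1/2}}
\end{equation}
has probability at least \(1-p\).
From now on we set
\begin{equation}
\label{eq:f}
f=60(nk)^{1/2}p^{-2},
\end{equation}
which is twice the ratio of the two bounds in~\eqref{eq:event}.

\section{Instance-optimal orthogonalization}
\label{sec:algorithm}
Algorithm~\ref{alg:optimal} combines the preceding constructions.
It builds the search space, selects a subspace in it, and only then normalizes
in the \(B\)-inner product.
We write \(\orth(\cdot)\) for the orthonormal factor of a standard thin
Householder-QR factorization.

\begin{algorithm}[!tb]
\caption{Instance-optimal orthogonalization}
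\label{alg:optimal}
\begin{algorithmic}[1]
\REQUIRE \(X\in\F^{n\times k}\) with \(\norm X\leq1\), a black box for \(B\), a
tolerance \(\tol\in(0,1]\), and an integer \(q\geq1\).
\ENSURE \(Q\in\F^{n\times k}\) and \(R\in\F^{k\times k}\) with \(X\approx QR\)
and \(Q\herm BQ\approx I_k\).
\STATE Draw a standard Gaussian \(\Omega\in\F^{n\times k}\), and set
\(Z\gets\orth(\Omega)\).
\FOR{\(j=1\) \TO \(q\)}
  \STATE \(Z\gets\orth(BZ)\).
\ENDFOR
\STATE Compute a thin Householder-QR factorization \([X,Z]=V[T,T']\), where
\(T\in\F^{2k\times k}\).
\label{step:qr}
\STATE \(G\gets\) the Hermitian part of \(V\herm(BV)\).
\STATE Use Lemma~\ref{lem:small} to find an orthonormal basis \(W\) of a
\(k\)-dimensional \(\cS\subseteq\F^{2k}\) with
\(d(T,\cS)\leq5\tol/2+\macheps\) and
\(\mu_G(\cS)\geq\mu_{5\tol/2}(T,G)-\macheps\norm G\).
\label{step:small}
\STATE Compute the spectral decomposition \(W\herm GW=CDC\herm\), and set
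\(W\gets WC\).
\label{step:eig}
\STATE \(Q\gets(VW)D^{-1/2}\), \(R\gets D^{1/2}(W\herm T)\).
\end{algorithmic}
\end{algorithm}

The algorithm multiplies \(B\) with \((q+2)k\) vectors, in \(q+1\) calls to the
black box, and performs \(O(qnk^2)\) operations in working precision.
The matrix \(Z\) does not depend on \(X\), so it can be kept when many blocks
are orthogonalized with the same \(B\).
Each further block then costs \(2k\) products.

Only Step~\ref{step:small} uses extended precision.
Before it, we scale \(G\) by a power of two and round \(G\) and \(T\) to fixed
point numbers with \(O(\log(k/\macheps))\) bits, which changes them by
\(O(\macheps)\norm G\) and \(O(\macheps)\), respectively.
The step then takes a number of bit operations polynomial in \(k\) and
\(\log(1/\macheps)\), independently of \(n\), and its result \(W\) is rounded to
working precision.

\section{Numerical orthogonality}
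\label{sec:rounding}

\subsection{Rounding models}
Products with \(B\) obey~\eqref{eq:blackbox}.
For the dense kernels we use a single parameter \(\epsd\geq k\macheps\) with the
following properties, where hats denote computed quantities.
\begin{enumerate}
\item Householder-QR applied to \(M\) returns \(\hat V\) and \(\hat R\) such
that, for some \(V\) with orthonormal columns,
\(\norm{M-V\hat R}\leq\epsd\norm M\) and \(\norm{\hat V-V}\leq\epsd\).
\item The Hermitian eigensolver applied to \(M\) returns \(\hat C\) and a real
diagonal \(\hat D\) such that, for some unitary \(C\),
\(\norm{M-C\hat DC\herm}\leq\epsd\norm M\) and \(\norm{\hat C-C}\leq\epsd\).
\item Matrix products satisfy
\(\norm{\fl(M_1M_2)-M_1M_2}\leq\epsd\norm{M_1}\norm{M_2}\).
\end{enumerate}
In the absence of overflow and underflow, these standard bounds hold with
\(\epsd\) equal to \(\macheps\) times a low degree polynomial in \(n\) and
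\(k\)~\cite{GV2013,Higham2002}.
We put \(\bar\epsilon=\epsB+\epsd\).
In this section all constants hidden in \(O(\cdot)\) are absolute.

\subsection{Accuracy of the computed factors}

\begin{theorem}
\label{thm:main}
There is an absolute constant \(c_0>0\) with the following property.
Let \(0<p<1\), define \(f\) by~\eqref{eq:f}, and assume that
\begin{equation}
\label{eq:assumptions}
\epsd\leq c_0\tol,\qquad
qf^2\bar\epsilon\lambda_1\leq c_0\lambda_k,\qquad
f^{2/q}\bar\epsilon\,\chi_\tol(X,B)\leq c_0.
\end{equation}
With probability at least \(1-p\), and for all errors permitted by the rounding
models, Algorithm~\ref{alg:optimal} runs to completion and its output satisfies
\[
\norm{X-\hat Q\hat R}\leq3\tol,\qquad
\norm{\hat Q\herm B\hat Q-I_k}
=O\bigl(f^{2/q}\bar\epsilon\,\chi_\tol(X,B)\bigr).
\]
\end{theorem}
\begin{proof}
We work on the event~\eqref{eq:event} with \(M=0\); the rest of the argument is
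deterministic.
Let \(\theta=f^{1/q}\), and take \(c_0\) sufficiently small throughout.

We first examine the search space.
Let \(Z_j\) be the exactly orthonormal matrix associated with the \(j\)th
computed iterate, and \(\cZ_j=\Span(Z_j)\).
The space \(\cZ_0\) contains the columns of a matrix \(\tilde\Omega\) with
\(\norm{\tilde\Omega-\Omega}=O(\epsd)\norm\Omega\).
Since \(f\epsd\leq c_0\), it follows from~\eqref{eq:event} that
\(\norm{\tilde\Omega(U_1\herm\tilde\Omega)^{-1}}\leq f\).
Likewise, \(\cZ_{j+1}\) contains the columns of \(BZ_j+E_j\) with
\(\norm{E_j}=O(\bar\epsilon)\lambda_1\).
By the second assumption, Lemma~\ref{lem:power} applies with
\(\Delta_j=E_jZ_j\herm\).

Let \(V\) be the exactly orthonormal matrix associated with
Step~\ref{step:qr}.
Then \(\cV=\Span(V)\) contains the columns of \(Z_q+E\) for some \(E\) with
\(\norm E=O(\epsd)\).
Hence
\[
\tau(\cV)^{1/2}\leq\tau(\cZ_q)^{1/2}+\lambda_1^{1/2}\norm E,\qquad
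\nu(\cV)^{1/2}\geq\frac{\nu(\cZ_q)^{1/2}-\lambda_1^{1/2}\norm E}{1+\norm E}.
\]
As \(\epsd^2\lambda_1\leq c_0\lambda_k/\theta\), we conclude that
\(\tau(\cV)\leq6\theta\lambda_k\) and \(\nu(\cV)\geq\lambda_k/(6\theta)\).
Thus \(3+4\tau(\cV)/\nu(\cV)\leq147\theta^2\).

Next we examine the selected subspace.
The matrices \(T\) and \(G\) that enter Step~\ref{step:small} satisfy
\begin{equation}
\label{eq:TG}
\norm{X-VT}=O(\epsd),\qquad\norm{G-V\herm BV}=O(\bar\epsilon)\lambda_1.
\end{equation}
By the first assumption \(\norm{X-VT}\leq\tol/4\), so that
\(\mu_{5\tol/4}(VT,B)\geq\mu_\tol(X,B)\).
Theorem~\ref{thm:compression}, whose proof does not use the normalization of
\(X\), applies to \(VT\) and \(\cV\).
In the coordinates given by \(V\) it reads
\[
\mu_{5\tol/2}(T,V\herm BV)\geq\frac{\mu_\tol(X,B)}{147\theta^2}.
\]
Replacing \(V\herm BV\) by \(G\) changes each Rayleigh quotient by
\(O(\bar\epsilon)\lambda_1\).
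Therefore the subspace found in Step~\ref{step:small} satisfies
\begin{equation}
\label{eq:selected}
\mu_G(\cS)\geq\frac{\mu_\tol(X,B)}{147\theta^2}-O(\bar\epsilon)\lambda_1.
\end{equation}

It remains to examine the normalization.
After Step~\ref{step:eig} there is an exactly orthonormal basis \(W\) of \(\cS\)
with
\begin{equation}
\label{eq:WD}
\norm{\hat W-W}=O(\epsd),\qquad\norm{W\herm GW-\hat D}=O(\epsd)\lambda_1.
\end{equation}
By~\eqref{eq:selected} and the third assumption, \(\hat D\) is positive definite
and
\begin{equation}
\label{eq:Dinv}
\lambda_1\norm{\hat D^{-1}}\leq150\theta^2\chi_\tol(X,B).
\end{equation}
Diagonal scaling introduces only entrywise relative errors of size
\(O(\macheps)\).
We can therefore write
\[
\hat Q=(VW+\Gamma_1)\hat D^{-1/2},\qquad
\hat R=\hat D^{1/2}(W\herm T+\Gamma_2),\qquad\norm{\Gamma_i}=O(\epsd).
\]
The scalings cancel in \(\hat Q\hat R\), so
\[
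\norm{X-\hat Q\hat R}\leq\norm{V(I_{2k}-WW\herm)T}+O(\epsd)
\leq\tfrac52\tol+O(\epsd)\leq3\tol.
\]
Finally,
\[
\hat Q\herm B\hat Q-I_k=\hat D^{-1/2}
\bigl((VW+\Gamma_1)\herm B(VW+\Gamma_1)-\hat D\bigr)\hat D^{-1/2}.
\]
The middle factor has norm \(O(\bar\epsilon)\lambda_1\) by~\eqref{eq:TG}
and~\eqref{eq:WD}, and~\eqref{eq:Dinv} finishes the proof.
\end{proof}

To compare with Theorem~\ref{thm:lower}, fix \(p\) and suppose that
\(\epsd\leq\epsB\).
The choice \(q=\lceil\log_2f\rceil=O(\log n)\) gives \(f^{2/q}\leq4\), and hence
\[
\norm{\hat Q\herm B\hat Q-I_k}=O\bigl(\epsB\chi_\tol(X,B)\bigr).
\]
This matches the lower bound up to an absolute constant.
The choice \(q=1\) uses \(3k\) products and matches it up to a factor \(O(nk)\).

The third assumption in~\eqref{eq:assumptions} only says that the resulting
bound is small.
The second involves \(\lambda_k\) but not \(\lambda_n\), so \(B\) may be
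singular.
Since \(\lambda_1/\lambda_k\leq\chi_\tol\), it follows from the third when
\(q=1\).
The event used in the proof does not involve \(X\).
Hence, when \(Z\) is reused, the conclusion holds simultaneously for all blocks
\(X\) satisfying~\eqref{eq:assumptions}, even if they depend on earlier outputs.

If a triangular factor is required, we apply Householder-QR to \(\hat R\) and
multiply \(\hat Q\) by the unitary factor.
Up to an exact unitary transformation, this perturbs \(\hat Q\) by
\(O(\epsd)\norm{\hat Q}\) and \(\hat R\) by \(O(\epsd)\norm{\hat R}\).
By~\eqref{eq:Dinv}, the bound on the loss of orthogonality is unchanged.
The residual bound acquires the term \(O(\epsd)\norm{\hat Q}\norm{\hat R}\),
which also appears in~\cite{LL2014,RTSK2012}.
Our claim of optimality concerns the factorization before this last step.

\section{Examples with numerical difficulties}
\label{sec:examples}
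Algorithm~\ref{alg:optimal} looks at all columns of \(X\) before it produces any
output, and it is randomized.
We now prove that both features are necessary.
In this section the black box returns exact products.
By Lemma~\ref{lem:two-point}, a lower bound on \(\chi(\Span(Q))\) is then a
lower bound on the loss of orthogonality for \(B\) or \(B'\).

\subsection{Column-by-column algorithms}
Call an algorithm \emph{online} if \(R\) is upper triangular and the \(j\)th
columns of \(Q\) and \(R\) are determined by \(B\), the columns
\(x_1,\dotsc,x_j\) of \(X\), and possibly random bits.
The class contains the right-looking and left-looking Householder algorithms
of~\cite{Shao2023}, as well as Gram--Schmidt processes with or without
reorthogonalization, Cholesky-QR, and PRE-CHOLQR, all without pivoting.
In the next theorem, \(e_1,\dotsc,e_n\) can be replaced by any orthonormal
basis, so the diagonal form of \(B\) is only a convenience.

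\begin{theorem}
\label{thm:online}
Let \(k=2\) and \(n\geq4\).
\begin{enumerate}
\item[\textup{(a)}] Let \(\kappa\geq9\) and \(B=\diag(1,\dotsc,1,1/\kappa)\).
For every deterministic online algorithm there is an \(X\) with \(\norm X=1\)
and \(\chi_0(X,B)\leq2\) on which
\[
\norm{X-QR}>\kappa^{-1/2}\qquad\text{or}\qquad\chi(\Span(Q))\geq\kappa/25.
\]
\item[\textup{(b)}] Let \(K\geq1\), \(\gamma\geq16K^2\),
\(1\leq\ell\leq\gamma\), and \(0<\tol\leq\frac12(\gamma\ell)^{-1/2}\), and let
\(B=\diag\bigl(1,1/\ell,1/(\gamma\ell),\dotsc,1/(\gamma\ell)\bigr)\).
For every randomized online algorithm there is an \(X\) with \(\norm X\leq1\)
and \(\chi_\tol(X,B)\leq\gamma+1\) on which, with probability at least \(1/2\),
\[
\norm{X-QR}>K\tol\qquad\text{or}\qquad
\chi(\Span(Q))\geq\frac{\gamma\ell}{36K^2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take \(x_1=0\).
We may assume that the resulting first column \(q_1\) of \(Q\) is nonzero, since
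otherwise \(\chi(\Span(Q))=\infty\).
Write \(q_1/\norm{q_1}=\alpha w+\beta e_n\) with a unit vector \(w\perp e_n\).
As \(\lvert\beta-\alpha\rvert^2+\lvert\beta+\alpha\rvert^2=2\), there is a sign
\(s\) with \(\lvert\beta-s\alpha\rvert\geq1\).
Take \(x_2=(w+se_n)/\sqrt2\).
The span of \(x_2\) and a unit vector orthogonal to \(w\) and \(e_n\) shows that
\(\chi_0\leq2\).

If the residual is at most \(\kappa^{-1/2}\), then \(\Span(Q)\) contains
\(x_2+h\) with \(\norm h\leq\kappa^{-1/2}\).
It therefore contains
\[
v=\frac{\alpha w+\beta e_n-\sqrt2\alpha(x_2+h)}{\beta-s\alpha}=e_n+h',
\qquad\norm{h'}\leq(2/\kappa)^{1/2}.
\]
Now \(\norm v\geq1/2\) and \(\bnorm v\leq\frac52\kappa^{-1/2}\), which proves
(a).

(b) Let \(a=\gamma^{-1/2}\), and for \(s=\pm1\) let
\[
X_s=\bigl[(\tol/a)e_n,\ \tfrac12(e_n+sae_1)\bigr].
\]
Then \(\norm{X_s}\leq1\).
The subspace \(\cS=\Span\{e_n+sae_1,e_2\}\) has \(d(X_s,\cS)\leq\tol\) and
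\(\chi(\cS)\leq\gamma+1\).

Fix the random bits.
The vector \((a/\tol)q_1r_{1,1}=e_n+ag\) does not depend on \(s\).
Let \(g_1\) be the first entry of \(g\), and choose \(s\) with
\(s\re g_1\leq0\), so that \(\lvert s-g_1\rvert\geq\max\{1,\lvert g_1\rvert\}\).
Suppose that the residual on \(X_s\) is at most \(K\tol\).
Then \(\norm g\leq K\), and \(\Span(Q)\) contains \(e_n+sae_1+h\) with
\(\norm h\leq2K\tol\leq aK\ell^{-1/2}\).
It therefore contains
\[
v=\frac{s(e_n+ag)-g_1(e_n+sae_1+h)}{s-g_1}
=e_n+\frac{sa(g-g_1e_1)}{s-g_1}-\frac{g_1h}{s-g_1}.
\]
The middle term is orthogonal to \(e_1\), so each of the three terms has
\(B\)-norm at most \(aK\ell^{-1/2}\).
Also \(\norm v\geq1-2aK\geq1/2\).
Hence \(\chi(\Span(Q))\geq\gamma\ell/(36K^2)\).
Every choice of the random bits thus fails on \(X_1\) or on \(X_{-1}\), and one
of these inputs causes failure with probability at least \(1/2\).
\end{proof}

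Part (a) shows that, in the model~\eqref{eq:blackbox}, the factor
\(\kappa_2(B)\) in the bound of~\cite{Shao2023} can be attained on inputs that
are almost perfectly conditioned.
Part (b) with \(\ell=\gamma=6K\epsB^{-1/2}\) gives inputs on which online
algorithms can lose orthogonality completely.
On these inputs, under the assumptions of Theorem~\ref{thm:main} and with
\(\epsd\leq\epsB\) and \(q=\lceil\log_2f\rceil\), Algorithm~\ref{alg:optimal}
attains \(O(K\epsB^{1/2})\).

The factor \(\ell=\lambda_1/\lambda_k\) in (b) is the exact price of choosing the
subspace online, up to a polynomial in the dimensions.
Indeed, let \(X\) be fixed in advance with \(\chi_\tol<\infty\), and form
\(Y=X+\tol p\,\Omega/(6n^{1/2})\) one column at a time.
By~\eqref{eq:event} with a suitable \(M\), with probability at least \(1-p\) we
have \(\norm{Y-X}\leq\tol\) and
\(\bnorm{Yc}\geq2\tol\lambda_k^{1/2}f^{-1}\norm c\) for all \(c\).
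Substitution into~\eqref{eq:basic} gives
\[
\chi(\Span(Y))\leq9f^2\,\frac{\lambda_1}{\lambda_k}\,\chi_\tol.
\]

\subsection{Deterministic algorithms}

\begin{theorem}
\label{thm:deterministic}
Let \(X=[e_1,\dotsc,e_{k-1},0]\).
For every deterministic algorithm that multiplies \(B\) with at most \(n-2k\)
vectors, there is a positive semidefinite \(B\) with \(\chi_0(X,B)=1\) for which
\(\norm{Q\herm BQ-I_k}\geq1\).
\end{theorem}
\begin{proof}
Answer all queries according to \(B_0=XX\herm\).
Some unit vector \(z\) is orthogonal to \(e_1,\dotsc,e_{k-1}\), to all queries,
and to all columns of the output \(Q\).
The answers are also exact for \(B=B_0+zz\herm\), and \(\chi_0(X,B)=1\).
But \(Q\herm BQ=Q\herm B_0Q\) is singular.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusions}
When \(B\) is accessed through inexact products, the attainable loss of
orthogonality is governed by \(\chi_\tol(X,B)\), which is given explicitly
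by~\eqref{eq:formula}.
Under the assumptions~\eqref{eq:assumptions} and \(\epsd\leq\epsB\), it can be
reached up to an absolute constant with \(O(k\log n)\) products, at the cost of
a factor of three in the residual.
No online algorithm, and no deterministic algorithm with at most \(n-2k\)
products, has this property.

Our results are theoretical.
We have not optimized the constants, and we report no numerical experiments.
The main practical question is whether Step~\ref{step:small} can be carried out
stably in working precision with \(O(k^3)\) operations.
When a well-conditioned initial basis is available, \eqref{eq:cheap} suggests a
simple substitute for that step.
We have also not determined whether the trade-off between \(q\) and the factor
\(f^{2/q}\) is best possible.

\section*{Appendix---Proofs of Lemmas~\ref{lem:small} and~\ref{lem:power}}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
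One of \(k+1\) equally spaced numbers in \([\tol,\tol+\omega]\) is not a
singular value of \(T\).
Call it \(\tol'\), use it to define \(N\), \(J=N^{-1}\), and \(r\), and put
\(\mu_*=\mu_{\tol'}(T,G)\geq\mu_\tol(T,G)\).
Exact symmetric elimination gives a rational matrix \(H\) as in the proof of
Theorem~\ref{thm:formula}.

For a rational trial value \(\mu\), test \(m^2+1\) rational numbers \(\xi\) with
\(\norm{\xi H}\leq\omega/3\) to find \(A=G-\mu I_m+\xi H\) such that \(NA\) has
simple nonzero eigenvalues.
Call the trial successful if \(\lambda_k(A)>0\) and~\eqref{eq:interlace} holds.
By the proofs of Lemma~\ref{lem:pairing} and Theorem~\ref{thm:formula}, every
\(\mu<\mu_*-\omega/3\) is successful, and every successful trial yields a
subspace \(\cS\) with \(d(T,\cS)<\tol'\) and \(\mu_G(\cS)\geq\mu-\omega/3\).
The value \(-2\) is successful and \(2\) is not.
After \(O(\log(2/\omega))\) bisection steps we have a successful value within
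\(\omega/3\) of an unsuccessful one.
Its subspace satisfies \(\mu_G(\cS)\geq\mu_*-\omega\).

It remains to bound the cost of one trial.
Let \(\pi\) stand for various polynomials in the input length.
We use the standard facts that exact rational elimination takes polynomial time,
and that the roots of a rational polynomial of length \(\pi\) can be
approximated to polynomially many bits in polynomial time, with distinct roots
at least \(2^{-\pi}\) apart~\cite{Yap2000}.
The characteristic polynomial of \(NA\) is real and rational.
Its roots \(z_i\) are thus at least \(2^{-\pi}\) away from each other and from
zero, and the non-real ones are at least \(2^{-\pi}\) away from the real axis.
The spectral projectors
\[
\prod_{j\neq i}\frac{NA-z_jI_m}{z_i-z_j}
\]
have norm at most \(2^\pi\).
Hence unit eigenvectors can be approximated to polynomially many bits, and they
form a basis with condition number at most \(2^\pi\).
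In this basis \(J\) has one nonzero entry in each row and column, and that entry
has modulus at least \(2^{-\pi}\).

All signs and comparisons in Lemma~\ref{lem:pairing} can therefore be decided in
polynomial time.
In a successful trial, the \(r\) constructed vectors have norm at most
\(2^\pi\), and their Gram matrices in the forms \(A\) and \(J\) are diagonal
with entries at least \(2^{-\pi}\).
Rational approximations with polynomially many bits then still span an
\(r\)-dimensional subspace that is positive for both forms.
We extend it to an \(A\)-positive subspace of dimension \(k\) by exact symmetric
elimination on its \(A\)-orthogonal complement.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Choose orthonormal coordinates in which \(B=\diag(\Lambda_1,\Lambda_2)\) with
\(\Lambda_1=\diag(\lambda_1,\dotsc,\lambda_k)\) and \(\Lambda_2\) diagonal.
Note that \(\norm{\Lambda_2}\norm{\Lambda_1^{-1}}\leq1\).
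We show by induction that \(\cZ_j\) has a basis
\[
Y_j=\begin{bmatrix}I_k\\F_j\end{bmatrix}
\qquad\text{with}\qquad\norm{Y_j}\leq f+\frac jq.
\]
For \(j=0\) this is the hypothesis.
Assume it for some \(j<q\), and split \(E=\Delta_jY_j\) into its first \(k\) rows
\(E_1\) and the remaining rows \(E_2\).
Since \(\norm E\leq2f\delta\leq\lambda_k/(2qf)\), the matrix \(\Lambda_1+E_1\) is
nonsingular.
So \(\cZ_{j+1}\) has a basis \(Y_{j+1}\) of the stated form, determined by
\(F_{j+1}(\Lambda_1+E_1)=\Lambda_2F_j+E_2\).
Equivalently,
\begin{equation}
\label{eq:recurrence}
F_{j+1}=\Lambda_2F_j\Lambda_1^{-1}+K_j\Lambda_1^{-1},\qquad
K_j=[-F_{j+1},I_{n-k}]E.
\end{equation}
Here \(\norm{K_j}\leq\norm{Y_{j+1}}\lambda_k/(2qf)\), and consequently
\[
\norm{Y_{j+1}}\leq\norm{Y_j}+\frac{\norm{Y_{j+1}}}{2qf}.
\]
With \(\norm{Y_j}\leq f+1\) and \(f\geq2\), this first gives
\(\norm{Y_{j+1}}\leq2f\).
It then gives \(\norm{K_j}\leq\lambda_k/q\) and
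\(\norm{Y_{j+1}}\leq\norm{Y_j}+1/q\), which closes the induction.
Unrolling~\eqref{eq:recurrence}, we find
\begin{equation}
\label{eq:Fq}
F_q=\Lambda_2^qF_0\Lambda_1^{-q}+K\Lambda_1^{-1},\qquad\norm K\leq\lambda_k.
\end{equation}

To bound \(\nu\), let \(v=Y_qc\).
Split \(F_qc\) into the part \(v'\) that belongs to eigenvalues at least
\(\lambda_k/\theta\), and the remainder \(v''\).
By~\eqref{eq:Fq}, \(\norm{v''}\leq(\theta^{-q}f+1)\norm c=2\norm c\).
Therefore
\[
\norm v^2\leq5\norm c^2+\norm{v'}^2,\qquad
\bnorm v^2\geq\lambda_k\norm c^2+\frac{\lambda_k}\theta\norm{v'}^2,
\]
and \(\nu(\cZ_q)\geq\lambda_k/(5\theta)\).

To bound \(\tau\), let \(P=P_{\cZ_q}\), and write \(B=B_>+B_\leq\), where
\(B_>\) carries the eigenvalues greater than \(\theta\lambda_k\).
These all occur in \(\Lambda_1\).
Since \((I_n-P)Y_q=0\), we have
\[
(I_n-P)\begin{bmatrix}I_k\\0\end{bmatrix}
=-(I_n-P)\begin{bmatrix}0\\F_q\end{bmatrix}.
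\]
Thus \(\norm{(I_n-P)B_>^{1/2}}\) is at most the norm of the corresponding columns
of \(F_q\Lambda_1^{1/2}\).
By~\eqref{eq:Fq}, that norm is at most
\[
\lambda_k^qf(\theta\lambda_k)^{1/2-q}+\lambda_k(\theta\lambda_k)^{-1/2}
\leq2(\theta\lambda_k)^{1/2}.
\]
Hence
\(\tau(\cZ_q)=\norm{(I_n-P)B(I_n-P)}\leq4\theta\lambda_k+\norm{B_\leq}
\leq5\theta\lambda_k\).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BKMS2021}
J.~Banks, A.~Kulkarni, S.~Mukherjee, and N.~Srivastava.
Gaussian regularization of the pseudospectrum and Davies' conjecture.
\emph{Comm. Pure Appl. Math.}, 74:2114--2131, 2021.

\bibitem{DSYG2018}
J.~A. Duersch, M.~Shao, C.~Yang, and M.~Gu.
A robust and efficient implementation of LOBPCG.
\emph{SIAM J. Sci. Comput.}, 40:C655--C676, 2018.

\bibitem{FKNYY2020}
T.~Fukaya, R.~Kannan, Y.~Nakatsukasa, Y.~Yamamoto, and Y.~Yanagisawa.
Shifted Cholesky QR for computing the QR factorization of ill-conditioned
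matrices.
\emph{SIAM J. Sci. Comput.}, 42:A477--A503, 2020.

\bibitem{GV2013}
G.~H. Golub and C.~F. Van~Loan.
\emph{Matrix Computations}.
Johns Hopkins University Press, 4th edition, 2013.

\bibitem{HMT2011}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp.
Finding structure with randomness: Probabilistic algorithms for constructing
approximate matrix decompositions.
\emph{SIAM Rev.}, 53:217--288, 2011.

\bibitem{HP2014}
M.~Hardt and E.~Price.
The noisy power method: A meta algorithm with applications.
In \emph{Advances in Neural Information Processing Systems 27}, 2014.

\bibitem{HS2026}
Z.-A. He and M.~Shao.
On two-stage Householder orthogonalization.
arXiv:2602.14449, 2026.

\bibitem{Higham2002}
N.~J. Higham.
\emph{Accuracy and Stability of Numerical Algorithms}.
SIAM, 2nd edition, 2002.

\bibitem{Karow}
M.~Karow.
A max-min-principle for pairs of Hermitian matrices.
Abstract,
\url{https://www3.math.tu-berlin.de/numerik/trunk/abstracts8/karow.pdf}.

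\bibitem{LS2008}
C.-K. Li and N.-S. Sze.
Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and
matrix equations.
\emph{Proc. Amer. Math. Soc.}, 136:3013--3023, 2008.

\bibitem{LL2014}
B.~R. Lowery and J.~Langou.
Stability analysis of QR factorization in an oblique inner product.
arXiv:1401.5171, 2014.

\bibitem{Meerbergen2001}
K.~Meerbergen.
The Lanczos method with semi-definite inner product.
\emph{BIT}, 41:1069--1078, 2001.

\bibitem{NPEJ1987}
B.~Nour-Omid, B.~N. Parlett, T.~Ericsson, and P.~S. Jensen.
How to implement the spectral transformation.
\emph{Math. Comp.}, 48:663--673, 1987.

\bibitem{RTSK2012}
M.~Rozlo\v zn\'\i k, M.~T\r uma, A.~Smoktunowicz, and J.~Kopal.
Numerical stability of orthogonalization methods with a non-standard inner
product.
\emph{BIT}, 52:1035--1058, 2012.

\bibitem{SST2006}
A.~Sankar, D.~A. Spielman, and S.-H. Teng.
Smoothed analysis of the condition numbers and growth factors of matrices.
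\emph{SIAM J. Matrix Anal. Appl.}, 28:446--476, 2006.

\bibitem{SP1988}
R.~Schreiber and B.~Parlett.
Block reflectors: Theory and computation.
\emph{SIAM J. Numer. Anal.}, 25:189--205, 1988.

\bibitem{Shao2023}
M.~Shao.
Householder orthogonalization with a non-standard inner product.
\emph{SIAM J. Matrix Anal. Appl.}, 44:481--502, 2023.
arXiv:2104.04180.

\bibitem{SW2002}
A.~Stathopoulos and K.~Wu.
A block orthogonalization procedure with constant synchronization requirements.
\emph{SIAM J. Sci. Comput.}, 23:2165--2182, 2002.

\bibitem{Trefethen2010}
L.~N. Trefethen.
Householder triangularization of a quasimatrix.
\emph{IMA J. Numer. Anal.}, 30:887--897, 2010.

\bibitem{Woerdeman2008}
H.~J. Woerdeman.
The higher rank numerical range is convex.
\emph{Linear Multilinear Algebra}, 56:65--67, 2008.

\bibitem{Yap2000}
C.~K. Yap.
\emph{Fundamental Problems of Algorithmic Algebra}.
Oxford University Press, 2000.

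\end{thebibliography}

\end{document}
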